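# BAYESIAN ESTIMATION OF THE NUMBER OF CHANGE POINTS IN GENERAL DOMINATED MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lee (1998) proved that, under a uniform prior on the locations, the posterior mode of the number of change points is consistent in smooth one-parameter families. We ask what remains true when the segment densities have a general, possibly infinite-dimensional, prior. The true number of changes is fixed, and the segment lengths grow faster than $\log n$.

If the prior on densities has no atoms and the prior on the number has all moments, consistency holds at prior-almost every choice of segment densities, with location error $O_p(1)$. One exceptional set serves all sequences of locations. This set can meet the Kullback–Leibler support, even for a normal mean with an infinitely differentiable prior density. However, any prior under which the probability of some event has a bounded density can be altered, by an arbitrarily small amount in total variation, so that consistency holds throughout that support, with location error $O_p(\log\log n)$. The last result assumes a known bound on the number of changes, and either pairwise distinct segment densities or segment lengths of order $n$.

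*Key words and phrases:* Change points, Doob's theorem, Kullback–Leibler support, mixtures, posterior consistency.

## 1. Introduction

Let $X=(x_1,\dots,x_n)$ be independent observations whose densities with respect to a measure $\mu$ are given by

$$x_t\sim f_i\quad\text{if } J_{i-1}<t\le J_i,\qquad i=1,\dots,k+1, \tag{1.1}$$

where $J_0=0$ and $J_{k+1}=n$. Give $k$ a prior $\pi(k)$, let $J=\{J_1<\dots<J_k\}$ be uniform given $k$, and let the $f_i$ be independent draws from a prior $\Pi$. The posterior is

$$\pi(J\mid X)\propto \frac{\pi(k)}{\binom{n-1}{k}}\prod_{i=1}^{k+1}m\big((J_{i-1},J_i]\big),\qquad m(I)=\int\prod_{t\in I}f(x_t)\,\Pi(df). \tag{1.2}$$

Write $\hat k$ for the marginal posterior mode of $k$, and $\hat J^{(k)}$ for a maximizer of (1.2) with $k$ fixed. The true values are $k_0$ and $J^0$.

Lee (1998) takes $\Pi$ to be a smooth prior on a smooth one-parameter family, with positive density at the true parameters. For segment lengths growing faster than $\log n$, he shows that $\hat k$ is consistent and that $\|\hat J^{(k_0)}-J^0\|=O_p(\log n)$. His argument depends on the Laplace approximation, by which a superfluous segment costs a factor of about $n^{-1/2}$. The estimator, however, makes sense for every $\Pi$. Is its consistency due to the regularity of the family, or is it built into (1.2)? Keeping Lee's condition on the segment lengths, we answer in three parts.

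1. At almost every point, regularity plays no role (Theorem 1). If $\Pi$ has no atoms and $\pi(k)$ has all moments, then for almost every choice of segment densities $\hat k$ is consistent and the location error is $O_p(1)$. Moreover, (1.2) merges with the posterior that uses the true densities.
2. The exceptional set can contain points of the Kullback–Leibler support of $\Pi$, even for a normal mean (Theorem 2). So the usual sufficient condition for posterior consistency does not suffice for counting change points.
3. For bounded $k$, it does suffice if $\Pi$ is stable under mixing and reweighting, and the true densities are pairwise distinct or the segments have lengths of order $n$ (Theorem 3). Under a mild condition, a prior can be made stable by an arbitrarily small contamination.

Barry and Hartigan (1992) prove consistency of product partition models when there is no change. Lian (2010) treats normal regression with a random design, and obtains consistency for the number and, for segments of order $n$, the optimal rate for the locations. Du, Kao and Kou (2016) study marginal likelihood in regular parametric families, and Guha and Datta (2021) study normal mean and regression models. These results concern parametric segment models. Consistent nonparametric estimators of other kinds are available (Zou, Yin, Feng and Wang (2014)), but we know of no consistency theorem for (1.2) with a general $\Pi$.

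Schwartz (1965) determines a marginal likelihood up to a factor $e^{o(n)}$. This is too coarse here, because a model with superfluous change points also contains the truth. The difficulty is present even for one known cut, which is the two-sample problem. There Holmes, Caron, Griffin and Stephens (2015) prove consistency for truncated Pólya trees, while Beraha, Guglielmi and Quintana (2021) leave the case of equal distributions open for their mixture prior. Our consistency proofs compare marginal likelihoods without expanding them.

Doob (1949) proves posterior consistency at almost every parameter. Nobile (1994) and Miller (2023) apply his theorem to the number of mixture components, and Barron, Rissanen and Yu (1998) use a related martingale argument for model selection. These are the closest precedents for Theorem 1. They do not apply directly to (1.1), which is a triangular array. Randomizing the observation times would give a statement about almost every vector of change fractions, with no short segments and no rate. In Theorem 1 the exceptional set does not involve the locations.

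From Lee we take the classification of $J$ by its points nearest to $J^0$, and the use of Markov's inequality for integrated likelihood ratios. Lemma 2 rests on Bayes's billiard-table construction. Theorem 2 adapts the example of Berk (1966), in which two parameter values fit equally well. Theorem 3 uses the link between permuted product densities and mixtures, familiar from compound decision theory (Robbins (1951)).

Section 2 lists the assumptions and notation, and Sections 3–5 contain the three theorems. The lemmas are proved in Appendix A, and stable priors are constructed in Appendix B.

## 2. Assumptions and Notation

### 2.1. Assumptions

The following conditions concern the true model.

- **(A1)** The $\sigma$-field of the sample space is countably generated and $\mu$ is $\sigma$-finite. The number $k_0$ and the true densities $f_1,\dots,f_{k_0+1}$ do not depend on $n$, and $f_i\ne f_{i+1}$.
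- **(A2)** The shortest segment length $\ell_*=\min_i(J_i^0-J_{i-1}^0)$ satisfies $\ell_*/\log n\to\infty$.
- **(A3)** Each $f_i$ is in the Kullback–Leibler support of $\Pi$, that is, $\Pi\{g:\int f_i\log(f_i/g)\,d\mu<\eta\}>0$ for every $\eta>0$. Either the $f_i$ are pairwise distinct, or $\liminf \ell_*/n>0$.

Under (A1), the set $\mathcal D$ of all $\mu$-densities is a Polish space in the $L_1$ metric, and $f(x)$ has a finite version that is jointly measurable in $(x,f)$. We take $\Pi$ to be a Borel probability on $\mathcal D$, and write $P_f$ for the law with density $f$. A parametric prior is covered by taking its image in $\mathcal D$.

The priors do not depend on $n$, except that $k\le n-1$. We use the following conditions on them.

- **(B1)** $\pi(k_0)>0$ and $\sum_k k^a\pi(k)<\infty$ for every $a>0$.
- **(B1)′** $\pi(k_0)>0$ and $\pi(k)=0$ for $k>R_0$, where $R_0$ is a constant.
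- **(B2)** $\Pi$ has no atoms.

For the last condition, fix a measurable set $A$ and put $p_f=P_f(A)$. If $0<p_f<1$, define

$$f^{[t]}=f\cdot\Big(\frac{t}{p_f}1_A+\frac{1-t}{1-p_f}1_{A^c}\Big).$$

Let $\nu$ be the probability on $(0,1)$ with density $1/\{t\log^2(e/t)\}$. For a finite measure $G$ on $\mathcal D$ under which $p_f$ has a bounded Lebesgue density, define the measures

$$\mathcal RG(\cdot)=\int\!\!\int_0^1 1\{f^{[t]}\in\cdot\}\,dt\,G(df),$$

$$\mathcal MG(\cdot)=\iiint \frac{1\{tf+(1-t)g\in\cdot\}}{|p_f-p_g|^{1/2}}\,\nu(dt)\,G(df)\,G(dg).$$

- **(B3)** $\Pi$ is *stable*: for some $A$ and $\gamma>0$, $p_f$ has a bounded density under $\Pi$ and $\Pi\ge\gamma(\mathcal R\Pi+\mathcal M\Pi)$.

**Remark 1.** Conditions (A3), (B1)′ and (B3) are used only in Section 5. Theorem 1 needs no smoothness, common support or finite information.

### 2.2. Notation

(1) We identify a set $D$ of indices with its observations. Put $f(D)=\prod_{t\in D}f(x_t)$ and $m(\emptyset)=1$, and let $f^0(D)$ be the true joint density of $D$. The function $m$ is a symmetric probability density, so it is finite almost everywhere. It is almost surely positive on i.i.d. samples from $f$, for $\Pi$-almost every $f$ and for every $f$ in the Kullback–Leibler support.

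(2) The true segments are $S_i=(J_{i-1}^0,J_i^0]$, and $\mathcal P(J)$ is the partition of $(0,n]$ made by $J$. Put

$$m(J)=\prod_{I\in\mathcal P(J)}m(I),\qquad \rho(J)=\frac{\pi(J\mid X)}{\pi(J^0\mid X)}.$$

Then $\pi(J\mid X)\le\rho(J)$ and $\rho(\hat J^{(k_0)})\ge1$. The norm $\|\cdot\|$ is the maximum norm.

(3) For intervals $S$ and $I$, the *splitting factor* and the *merging factor* are

$$\Lambda_S(J)=\frac{\prod_{I\in\mathcal P(J)}m(I\cap S)}{m(S)},\qquad \Gamma(I)=\frac{m(I)}{\prod_i m(I\cap S_i)}.$$

The nonempty sets $I\cap S_i$ are the *pieces* of $I$. Let $w(I)$ be $|I|$ minus the length of its longest piece.

(4) Let $\delta(J)$ be the largest distance from a point of $J^0$ to $J\cup\{0,n\}$, with $\delta(J)=0$ if $k_0=0$.

By definition, $m(J)/m(J^0)=\prod_{I\in\mathcal P(J)}\Gamma(I)\prod_i\Lambda_{S_i}(J)$. At most $k_0$ of these intervals have more than one piece. If $J_i^0$ is interior to $I$, the longest piece of $I$ lies on one side of it, so $w(I)$ is at least the distance from $J_i^0$ to the nearer end of $I$. Hence, if $\xi\ge1$, $c>0$ and $\Gamma(I)\le\xi e^{-cw(I)}$ for all $I\in\mathcal P(J)$, then

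$$\frac{m(J)}{m(J^0)}\le \xi^{k_0}e^{-c\delta(J)}\prod_{i=1}^{k_0+1}\Lambda_{S_i}(J). \tag{2.1}$$

## 3. Consistency at Almost Every Point

Let $\pi^0(J\mid X)$ be the posterior when $k_0$ and the densities are known. It is proportional to $\prod_i f_i((J_{i-1},J_i])$ if $|J|=k_0$, and is zero otherwise.

**Theorem 1.** *Assume (A1), (B1) and (B2). There is a $\Pi^{k_0+1}$-null set, depending only on $\Pi$ and $k_0$, such that for $(f_1,\dots,f_{k_0+1})$ outside it and every sequence $J^0$ satisfying (A2):*

(i) *$\pi(k_0\mid X)\to1$ in probability, and hence $P(\hat k=k_0)\to1$;*

(ii) *$\|\hat J^{(k_0)}-J^0\|=O_p(1)$;*

(iii) *$\sum_J|\pi(J\mid X)-\pi^0(J\mid X)|\to0$ in probability.*

The proof uses three lemmas, which assume (B2). The first says that merging is exponentially costly, however long the longest piece may be.

**Lemma 1.** *Let $s\ge2$. Take independent i.i.d. sequences from $f_1,\dots,f_s$, and let $Y^j_d$ denote the first $d$ terms of the $j$th. For $\Pi^s$-almost every $(f_1,\dots,f_s)$ there is $c>0$ such that, almost surely,*

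$$\sup_{d_1,\dots,d_s\ge1}\ \frac{m(Y^1_{d_1},\dots,Y^s_{d_s})}{\prod_jm(Y^j_{d_j})}\exp\Big\{c\Big(\sum_jd_j-\max_jd_j\Big)\Big\}<\infty .$$

Next consider a sample $S$ of size $\ell$ and integers $a,b,r\ge0$. Cut off the first $a$ and the last $b$ observations, and cut the remaining $N=\ell-a-b$ into $r+1$ nonempty intervals. Let $V_S(a,b,r)$ be the average of the splitting factor over the $\binom{N-1}{r}$ ways of doing so, with $V_S=0$ if $N\le r$. Write $z=(a+1)(b+1)(r+1)$.

**Lemma 2.** *For $\Pi$-almost every $f$, if $S$ is an i.i.d. sample from $f$ of size $\ell\to\infty$, then*

$$\max_{a,b,r\ge0}z^{-5}V_S(a,b,r)=O_p(1),\qquad \max_{a,b\ge0,\ r\ge1}z^{-5}V_S(a,b,r)=o_p(1).$$

**Lemma 3.** *For $\Pi$-almost every $f$ the following holds. Let $S$ be as in Lemma 2, and let $D$ be independent of $S$, with a fixed size and a fixed joint density. Then $m(S\cup D)/m(S)-f(D)\to0$ in probability.*

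**Proof of Theorem 1.** Discard the null set on which two of the $f_i$ coincide, or Lemma 1 fails for some run $f_i,\dots,f_{i'}$, or Lemma 2 or 3 fails for some $f_i$.

Consider the intervals that meet exactly the segments $S_i,\dots,S_{i'}$, where $i<i'$. If we read $S_i$ backwards and the other segments forwards, their pieces are initial parts of independent i.i.d. sequences. Lemma 1 therefore gives $c>0$ and $1\le\xi_n=O_p(1)$ such that $\Gamma(I)\le\xi_ne^{-cw(I)}$ for all $I$. So (2.1) holds with $\xi=\xi_n$ for every $J$.

Let $W_n$ and $W_n^+$ be the two maxima in Lemma 2, maximized also over the true segments. Then $1\le W_n=O_p(1)$ and $W_n^+=o_p(1)$.

First take the $J$ with $\delta(J)\ge\ell_*/3$. Group all sets $J$ of size $k$ according to $J\cap J^0$ and the numbers $r_i$ of points interior to $S_i$. The average of $\prod_i\Lambda_{S_i}(J)$ over a group is

$$\prod_iV_{S_i}(0,0,r_i)\le\{W_n(k+1)^5\}^{k_0+1}.$$

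By (2.1), (A2) and (B1),

$$\sum_{\delta(J)\ge\ell_*/3}\rho(J)\le O_p(1)\,n^{k_0}e^{-c\ell_*/3}\sum_k\pi(k)(k+1)^{5(k_0+1)}=o_p(1). \tag{3.1}$$

Now let $\delta(J)<\ell_*/3$. Let $J_i^0+u_i$ be the point of $J$ nearest to $J_i^0$, taking the smaller in a tie. These points are distinct, so $|J|=k_0+r$ with $r\ge0$, and $\delta(J)=\|u\|$. With $u_0=u_{k_0+1}=0$, put

$$a_i=\max(u_{i-1},0),\qquad b_i=\max(-u_i,0),\qquad N_i=|S_i|-a_i-b_i.$$

Then $J$ cuts off the first $a_i$ and the last $b_i$ observations of $S_i$. It makes $r_i$ further cuts in $S_i$, all interior to the remaining part, and $\sum r_i=r$. For given $u$ and $(r_i)$, the sum of $\prod_i\Lambda_{S_i}(J)$ is thus at most

$$\prod_i\binom{N_i-1}{r_i}V_{S_i}(a_i,b_i,r_i).$$

The number of terms is offset by the uniform prior, since

$$\frac{\binom{n-1}{k_0}}{\binom{n-1}{k_0+r}}\sum_{\sum r_i=r}\ \prod_i\binom{N_i-1}{r_i}\le\frac{\binom{n-1}{k_0}\binom{n-1-k_0}{r}}{\binom{n-1}{k_0+r}}=\binom{k_0+r}{r}\le(1+r)^{k_0}.$$

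By (2.1), the sum of $\rho(J)$ over the $J$ with given $u$ and $r$ is at most

$$(\xi_nW_n)^{k_0}\,W_{n,r}\ e^{-c\|u\|}(1+\|u\|)^{10(k_0+1)}\ (1+r)^{6(k_0+1)}\frac{\pi(k_0+r)}{\pi(k_0)}, \tag{3.2}$$

where $W_{n,0}=W_n$ and $W_{n,r}=W_n^+$ for $r\ge1$. The nonrandom part of (3.2) is summable over $u\in\mathbb Z^{k_0}$ and $r\ge0$. With (3.1), this gives

$$\sum_{|J|\ne k_0}\rho(J)=o_p(1),\qquad \sum_{|J|=k_0,\ \|J-J^0\|>U}\rho(J)\le o_p(1)+\varepsilon_U\,O_p(1). \tag{3.3}$$

Here $\varepsilon_U\to0$ as $U\to\infty$, and the random terms do not depend on $U$. Statements (i) and (ii) follow.

For (iii), put $\rho^0(J)=\pi^0(J\mid X)/\pi^0(J^0\mid X)$. Fix $u$ with $\|u\|\le U$, and let $S_i^\circ$ be $S_i$ without its first and last $U$ observations. Divide the $i$th factors of both $m(J^0+u)$ and $m(J^0)$ by $m(S_i^\circ)$. Lemma 3 then gives $\rho(J^0+u)-\rho^0(J^0+u)\to0$ in probability.

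Let $\beta<1$ bound the affinities $\int\sqrt{f_if_j}\,d\mu$, $i\ne j$. The configuration $J^0+u$ assigns the wrong density to at least $\|u\|$ observations. Hence

$$E\Big\{\sum_{\|u\|>U}\rho^0(J^0+u)\Big\}^{1/2}\le\sum_{\|u\|>U}\beta^{\|u\|},$$

which tends to zero as $U\to\infty$. Together with (3.3), this gives $\sum_J|\rho(J)-\rho^0(J)|\to0$ in probability. Both $\rho$ and $\rho^0$ have total mass at least 1, so normalizing proves (iii). ∎

**Remark 2.** Condition (B2) is necessary for posterior consistency. Suppose that $\Pi\{f\}=b>0$, that $\pi(1)>0$, and that $X$ is i.i.d. from $f$. The Bayes factor of $k=1$ against $k=0$ is at least $b^2f(X)/m(X)$. This does not tend to zero, because $E\{m(X)/f(X)\}\le1$.

**Remark 3.** For an identifiable, jointly measurable parametric family with a positive prior density, Theorem 1 holds at Lebesgue-almost every parameter vector. At these points it gives the $O_p(1)$ bound asked for at the end of Section 3 of Lee (1998).

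## 4. An Exceptional Point

Let $n_i=2^{8^i}$, and let $\psi$ be an infinitely differentiable density supported in $[0,1]$. For the family $N(\theta,1)$, take the prior density

$$\pi'(\theta)\propto e^{-\theta^2-\theta^{-6}}+\sum_{i\ge1}e^{-n_i^{1/8}}\,\psi\big(n_i(|\theta|-n_i^{-1/4})\big),\qquad \pi'(0)=0. \tag{4.1}$$

The series converges uniformly together with all its derivatives. So $\pi'$ is infinitely differentiable, and it is positive except at 0. Every $N(\theta,1)$, including $N(0,1)$, is in the Kullback–Leibler support.

**Theorem 2.** *Use the prior (4.1), with $\pi(0),\pi(1)>0$. If the observations are i.i.d. $N(0,1)$, so that $k_0=0$, then $\pi(1\mid X)/\pi(0\mid X)\to\infty$ in probability along $n=n_i$. In particular, $P(\hat k=k_0)\to0$ along this sequence.*

**Proof.** Let $n=n_i$ be large and put $\varepsilon=n^{-1/4}$. Write $s_I=\sum_{t\in I}x_t$, $s_j=s_{(0,j]}$, and

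$$M(I)=\frac{m(I)}{f^0(I)}=\int e^{\theta s_I-|I|\theta^2/2}\,\pi'(\theta)\,d\theta .$$

Restrict this integral to those $\theta$ with $\varepsilon\le|\theta|\le\varepsilon+1/n$ that have the sign of $s_I$. They carry prior mass at least a constant times $e^{-n^{1/8}}/n$. Hence, for every $I$,

$$\log M(I)\ge\varepsilon|s_I|-|I|\varepsilon^2/2-2n^{1/8}. \tag{4.2}$$

With probability tending to 1, $|s_n|\le n\varepsilon$. The integrand of $M((0,n])$ is then at most $e^{\varepsilon|s_n|-n\varepsilon^2/2}\pi'(\theta)$ for $|\theta|\ge\varepsilon$. For $|\theta|<\varepsilon$ it is at most $e^{\varepsilon|s_n|}\pi'(\theta)$, and this set has prior mass $O(e^{-n})$ because $n_{i+1}^{1/8}=n$. Therefore

$$M((0,n])\le2e^{\varepsilon|s_n|-n\varepsilon^2/2}. \tag{4.3}$$

Keeping only the best location in $\pi(1\mid X)$, we obtain from (4.2) and (4.3) that

$$\log\frac{\pi(1\mid X)}{\pi(0\mid X)}\ge n^{1/4}\zeta_n-5n^{1/8},\qquad \zeta_n=\max_{0<j<n}\frac{|s_j|+|s_n-s_j|-|s_n|}{\sqrt n}.$$

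By Donsker's theorem, $\zeta_n$ converges in law to $\sup_{t\le 1}(|B_t|+|B_1-B_t|-|B_1|)$, where $B$ is a Brownian motion. This limit is almost surely positive, because $B$ takes both signs on $[0,1]$. ∎

## 5. Consistency on the Kullback–Leibler Support

In Theorem 2, a change point gains by using both $\varepsilon$ and $-\varepsilon$, while a single segment must choose one of them. A stable prior lets a single segment use a mixture of the two. This removes the gain in general.

**Theorem 3.** *Assume (A1).*

(i) *Let $\Pi_0$ be a prior under which $P_f(A)$ has a bounded density for some $A$. For every $\varepsilon\in(0,1)$ there is a stable prior $\Pi\ge(1-\varepsilon)\Pi_0$. Its Kullback–Leibler support contains that of $\Pi_0$.*

(ii) *Under (A2), (A3), (B1)′ and (B3),*

$$\pi(k\ne k_0\mid X)=O_p(n^{-1/5}),\qquad \|\hat J^{(k_0)}-J^0\|=O_p(\log\log n).$$

(iii) *Let $k_0=0$, and assume (B1)′ and (B3). There is a constant $C$, depending only on the priors, such that*

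$$E_f\,\pi(k\ne0\mid X)\le Cn^{-1/4}\log^3n$$

*for all $n\ge2$ and every density $f$ for which $m(X)>0$ almost surely. Here $f$ need not belong to the support of $\Pi$.*

Part (i) is proved in Appendix B. For the other parts we replace Lemmas 1 and 2 by bounds that have no exceptional set.

Let $\hat p_D$ be the proportion of the observations of $D$ that fall in $A$. Call two disjoint nonempty sets $D,D'$ *balanced* if

$$|\hat p_D-\hat p_{D'}|\le4\sqrt{\log n/\min(|D|,|D'|)}.$$

Let $\mathcal B(S)$ be the event that any two adjacent subintervals of $S$ are balanced. For an i.i.d. sample $S$ of size at most $n$, Hoeffding's inequality and a union bound give $P(\mathcal B(S)^c)\le2n^{-6}$.

**Lemma 4.** *Assume (B3). There are $C_0$ and $n_0$, depending only on $\gamma$, such that the following holds for $n\ge n_0$, with $b_n=C_0\log^3n$. Let $S$ be an i.i.d. sample of size at most $n$ from a density for which $m(S)>0$ almost surely.*

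(a) *Summing over all sets $J$ of $r$ points interior to $S$, we have $E\{1_{\mathcal B(S)}\sum_J\Lambda_S(J)\}\le(n^{3/4}b_n)^r$.*

(b) *Let $h\ge1$. If $J$ cuts at most one block, of length at most $h$, from each end of $S$ and makes no other cut in $S$, then $E\{1_{\mathcal B(S)}\Lambda_S(J)\}\le(hb_n)^2$.*

We also use the following bound of Schwartz (1965); see Ghosal and van der Vaart (2017, Chapter 6). If $f$ is in the Kullback–Leibler support and $y_1,y_2,\dots$ are i.i.d. from $f$, then for every $\eta>0$,

$$\sup_{d\ge1}\ e^{-\eta d}\,\frac{\prod_{t\le d}f(y_t)}{m(y_1,\dots,y_d)}<\infty\quad\text{almost surely}. \tag{5.1}$$

**Lemma 5.** *Under (A1) and (A3), there is $c>0$ such that, for any nonrandom nonempty collections $\mathcal I_n$ of intervals,*

$$\max_{I\in\mathcal I_n}\Gamma(I)e^{cw(I)}=O_p(|\mathcal I_n|^2).$$

**Proof of Theorem 3 (ii) and (iii).** If $k_0=0$, Lemma 4(a) gives, for large $n$,

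$$E_f\,\pi(k\ne0\mid X)\le2n^{-6}+\sum_{r=1}^{R_0}\frac{\pi(r)}{\pi(0)}\binom{n-1}{r}^{-1}(n^{3/4}b_n)^r .$$

This proves (iii), and also (ii) for $k_0=0$.

Let $k_0\ge1$. With $c$ from Lemma 5, put $h=\lceil c^{-1}(5k_0+R_0+1)\log n\rceil$. By (A2) we may suppose that $\ell_*>2h+1$.

The true segments are independent, so Lemma 4(a) gives $\sum_{|J|\le R_0}\prod_i\Lambda_{S_i}(J)=O_p(n^{R_0})$. Lemma 5, applied to all intervals, gives (2.1) with $\xi=O_p(n^4)$. The prior odds of any $J$ against $J^0$ are $O(n^{k_0})$. Hence

$$\sum_{\delta(J)>h}\rho(J)=O_p(n^{5k_0+R_0}e^{-ch})=O_p(n^{-1}). \tag{5.2}$$

Now let $\delta(J)\le h$. Each of the disjoint windows $[J_i^0-h,J_i^0+h]$ contains a point of $J$, so $|J|=k_0+r$ with $r\ge0$. Let $D_i$ and $D_i'$ be the first and the last $h$ observations of $S_i$, and call the remainder $S_i^\circ$ the *core*. Let $D$ be the union of all the $D_i$ and $D_i'$. We factor

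$$\frac{m(J)}{m(J^0)}=\frac{m(J)}{f^0(D)\prod_im(S_i^\circ)}\cdot\prod_i\left\{\frac{m(D_i)m(S_i^\circ)m(D_i')}{m(S_i)}\cdot\frac{f_i(D_i)f_i(D_i')}{m(D_i)m(D_i')}\right\}. \tag{5.3}$$

The last product does not depend on $J$. By Lemma 4(b) and (5.1), it is $O_p(n^\eta)$ for every $\eta>0$.

Each interval of $\mathcal P(J)$ meets at most one core. Integrating out the observations in $D$, we see that the first factor of (5.3) has conditional expectation at most $\prod_i\Lambda_{S_i^\circ}(J)$ given the cores. At most $r$ points of $J$ are interior to the cores, and the other points can be chosen in $O(h^{R_0})$ ways. Apply Lemma 4(a) to the cores, and then Markov's inequality on the event $\bigcap_i\mathcal B(S_i^\circ)$. The sum of the first factor over the $J$ under consideration is then $O_p\{h^{R_0}(n^{3/4}b_n)^r\}$.

The prior odds of such a $J$ against $J^0$ are $O(n^{-r})$. So for every $\eta>0$,

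$$\sum_{\delta(J)\le h,\ |J|=k_0+r}\rho(J)=O_p(n^{-r/4+\eta}). \tag{5.4}$$

Equations (5.2) and (5.4) prove the first statement in (ii).

It remains to consider the $(2h+1)^{k_0}$ sets $J$ with $|J|=k_0$ and $\delta(J)\le h$. For these, $\delta(J)=\|J-J^0\|$. Their partitions use only $O(h^2)$ different intervals, so Lemma 5 gives (2.1) with $\xi=O_p(h^4)$. By Lemma 4(b), the sum of $\prod_i\Lambda_{S_i}(J)$ over these sets is $O_p\{h^{k_0}(hb_n)^{2k_0+2}\}$.

Both bounds are powers of $\log n$. So for a large enough constant $\alpha$, those sets with $\|J-J^0\|>\alpha\log\log n$ contribute $o_p(1)$ to $\sum\rho(J)$. Since $\rho(\hat J^{(k_0)})\ge1$, this and (5.2) prove the second statement. ∎

**Remark 4.** Part (i) applies to the prior (4.1), with $A=(0,\infty)$. It also applies to the Pólya tree on $[0,1]$ with $\mathrm{Beta}(j^3,j^3)$ splits at level $j$, with $A=[0,1/2]$. The Kullback–Leibler support of that prior contains every density with $\int f\log f<\infty$ (Ghosal and van der Vaart (2017, Chapter 7)). Thus, subject to (A2), (B1)′ and the second part of (A3), a single prior makes $\hat k$ consistent for all segment densities of finite entropy on $[0,1]$.

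**Remark 5.** The contamination in (i) generally lies outside the original family, and we do not address computation with it. Nor do we decide whether $O_p(\log\log n)$ in (ii) can be replaced by $O_p(1)$.

## Appendix A

We recall a standard fact. Let $P$ and $Q$ be probabilities on a filtered space, and let $Z_t$ be the ratio of the density of $Q$ to that of $P$ on $\mathcal F_t$. Then $Z_t$ is a nonnegative $P$-supermartingale, and Ville's maximal inequality gives

$$P\Big(T\cap\Big\{\sup_{t\ge d}Z_t>y\Big\}\Big)\le Q(T)/y\qquad\text{for }T\in\mathcal F_d . \tag{A.1}$$

If $P$ and $Q$ are mutually singular on $\mathcal F_\infty$, then $Z_t\to0$ almost surely under $P$.

Below, $\mathcal C$ is a countable algebra generating the $\sigma$-field of the sample space. Distinct laws differ on some member of $\mathcal C$.

**Proof of Lemma 1.** Let $P$ be the law of the $s$ sequences when $f_1,\dots,f_s$ are drawn independently from $\Pi$. Let $Q$ be their law when a single draw is used for all of them. The ratio of marginal likelihoods in the lemma, which we denote by $Z(d_1,\dots,d_s)$, is the likelihood ratio of $Q$ to $P$.

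Fix indices $q\ne v$, a set $B\in\mathcal C$ and a rational $\eta>0$. Consider lengths $(d_j)_{j\ne q}$ whose maximum is $d=d_v$. Let $T_d$ be the event that the proportions of $Y^q_d$ and $Y^v_d$ falling in $B$ differ by more than $\eta$. Hoeffding's inequality gives $Q(T_d)\le2e^{-d\eta^2}$. Reveal the $q$th sequence one term at a time, with the other lengths held fixed. By (A.1),

$$P\Big(T_d\cap\Big\{\sup_{d_q\ge d}Z>e^{-d\eta^2/2}\Big\}\Big)\le2e^{-d\eta^2/2}.$$

There are at most $d^s$ choices of $(d_j)_{j\ne q}$ for each $d$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur, for every $(q,v,B,\eta)$. Also by (A.1), $\sup_{d_q}Z<\infty$ almost surely for every $q$ and every choice of the other lengths. By Fubini's theorem, both statements hold conditionally on almost every $(f_1,\dots,f_s)$.

For almost every such tuple, the $f_j$ are distinct by (B2). Choose $\eta$ so that, for each pair $q\ne v$, the two laws differ by more than $\eta$ on some $B\in\mathcal C$. For these choices, the strong law shows that $T_d$ occurs for all large $d$. Thus $Z\le e^{-d\eta^2/2}$ whenever the second largest length $d$ is large enough. The remaining vectors of lengths are covered by finitely many of the finite suprema above. Since $\sum d_j-\max d_j\le sd$, the lemma holds with $c=\eta^2/(2s)$. ∎

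**Proof of Lemma 2.** Fix $(a,b,r)$. We couple the samples of different sizes by inserting each new observation at a random place.

Under $P$, draw $f$ from $\Pi$. Given $f$, draw independently from $f$ a block $D$ of size $a$, a block $D'$ of size $b$, and a sequence $y_1,y_2,\dots$. Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of all these. The sample of size $a+b+N$ consists of $D$, then $y_1,\dots,y_N$ arranged in the order of $U_1,\dots,U_N$, and then $D'$. Given $f$, it is an i.i.d. sample. Denote its value of $V_S(a,b,r)$ by $V_N$. Let $\mathcal F_N$ be generated by $D$, $D'$, $y_1,\dots,y_N$ and the relative order of $U_1,\dots,U_N$.

Under $Q$, cut $[0,1]$ at $r$ further independent uniform points, and draw $r+3$ independent densities from $\Pi$. Use one for $D$, one for $D'$, and one for the $y_t$ whose $U_t$ lie in each of the $r+1$ subintervals.

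All orders of $U_1,\dots,U_N$ and the cut points are equally likely. So the vector of counts in the subintervals is uniform on its $\binom{N+r}{r}$ possible values, and is independent of the relative order of the $U_t$. The likelihood ratio $Z_N$ of $Q$ to $P$ on $\mathcal F_N$ is therefore the same average as $V_N$, except that empty intervals are now allowed. For $N\ge(r+1)^2$ it follows that

$$V_N\le\frac{\binom{N+r}{r}}{\binom{N-1}{r}}Z_N\le\Big(1+\frac{r+1}{N-r}\Big)^rZ_N\le eZ_N .$$

For each smaller $N$ we have $E_PV_N\le1$. By (A.1) and Markov's inequality,

$$P\Big(\sup_NV_N>y\Big)\le\frac{e+(r+1)^2}{y}\le\frac{4z^2}{y}. \tag{A.2}$$

If $r\ge1$, then $P$ and $Q$ are mutually singular on $\mathcal F_\infty$. Indeed, each $U_t$ is almost surely the limit of its normalized rank. For $B\in\mathcal C$ and an interval with rational ends, consider the limiting frequency of $B$ among those $y_t$ whose $U_t$ lie in the interval. Under $P$ it does not depend on the interval. Under $Q$ it does for some $B$, because the densities drawn are distinct by (B2). Hence $V_N\to0$ almost surely under $P$.

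Put $H_{a,b,r}(f)=P(\sup_NV_N>z^4\mid f)$. By (A.2), $\int H_{a,b,r}\,d\Pi\le4z^{-2}$, which is summable over all triples. So for almost every $f$ we have $\sum H_{a,b,r}(f)<\infty$. For almost every $f$ it is also true, for each triple, that $V_S(a,b,r)$ is $O_p(1)$, and is $o_p(1)$ if $r\ge1$.

Fix such an $f$ and a number $z_0$. For every $\ell$, a union bound gives

$$P_f\Big\{\max_{z>z_0}z^{-5}V_S(a,b,r)>1/z_0\Big\}\le\sum_{z>z_0}H_{a,b,r}(f).$$

The right side tends to zero as $z_0\to\infty$. Only finitely many triples have $z\le z_0$, and the lemma follows. ∎

**Proof of Lemma 3.** Draw $f$ from $\Pi$, and let $S$ run through the initial parts of an infinite i.i.d. sequence from $f$. As in Doob (1949), $f$ is almost surely a measurable function of this sequence. For a fixed vector $D$ with $m(D)<\infty$, martingale convergence gives

$$m(S\cup D)/m(S)=E\{f(D)\mid S\}\to f(D)\quad\text{almost surely}.$$

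By Fubini's theorem, for almost every $f$ this holds for every $d$ and $\mu^d$-almost every $D$ of size $d$. ∎

**Proof of Lemma 4.** The inequalities below hold for almost every sample. Let $D\subset S$ have $d\ge1$ observations, of which $j$ fall in $A$. The beta integral and Hoeffding's inequality give

$$\int_0^1f^{[t]}(D)\,dt=\frac{f(D)}{(d+1)\binom djp_f^j(1-p_f)^{d-j}}\ge\frac{f(D)}{d+1}\,e^{2d(\hat p_D-p_f)^2}.$$

Since $\Pi\ge\gamma\mathcal R\Pi$, the posterior mean of $e^{2d(\hat p_D-p_f)^2}$ given $D$ is at most $(d+1)/\gamma$. So for $n\ge4/\gamma$, the posterior probability that $|p_f-\hat p_D|\le\sqrt{\log n/d}$ is at least $1/2$.

Let $D,D'$ be balanced, with $|D|=d\le|D'|$. Under the product of the two posteriors, $|p_f-p_g|\le6\sqrt{\log n/d}$ with probability at least $1/4$. Hence

$$K(D,D'):=\iint\frac{f(D)g(D')}{|p_f-p_g|^{1/2}}\,\Pi(df)\Pi(dg)\ge\frac1{10}\Big(\frac d{\log n}\Big)^{1/4}m(D)m(D'). \tag{A.3}$$

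Put $\ell=|S|$. Expanding $\prod_{x\in S}\{tf(x)+(1-t)g(x)\}$ and using $\Pi\ge\gamma\mathcal M\Pi$, we get

$$m(S)\ge\gamma\sum_{D\subset S}K(D,S\setminus D)\int t^{|D|}(1-t)^{\ell-|D|}\,\nu(dt). \tag{A.4}$$

For $d\ge1$, let $T$ have the $\mathrm{Beta}(d,\ell-d+1)$ law. Then $E\log(1/T)=\sum_{j=d}^\ell1/j\le1+\log n$. By Jensen's inequality,

$$\binom\ell d\int t^d(1-t)^{\ell-d}\,\nu(dt)=\frac1dE\,\frac{1}{\log^{2}(e/T)}\ge\frac1{d(2+\log n)^2}. \tag{A.5}$$

Define $\lambda(D,D')=m(D)m(D')/m(D\cup D')$ if the pair is balanced, and $\lambda(D,D')=0$ otherwise. Let $\bar\lambda_d(S)$ be the average of $\lambda(D,S\setminus D)$ over all subsets $D$ of size $d$, so that $\bar\lambda_d=\bar\lambda_{\ell-d}$. Combining (A.3)–(A.5), we obtain, for a suitable $C_0\ge1$,

$$\sum_{d=1}^{\ell-1}\min(d,\ell-d)^{-3/4}\,\bar\lambda_d(S)\le C_0\log^3n=b_n. \tag{A.6}$$

The same bound holds with $S$ replaced by any of its subsets.

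Suppose that $J$ cuts $S$ into consecutive intervals $I_0,\dots,I_r$. Telescoping gives

$$1_{\mathcal B(S)}\Lambda_S(J)\le\prod_{j=1}^r\lambda(I_{j-1},\,I_j\cup\dots\cup I_r). \tag{A.7}$$

Let $F_r(S)$ be the sum of the right side over all $J$ with $r$ points, and put $F_0=1$. Writing $S_{\le d}$ for the first $d$ observations and $S_{>d}$ for the rest, we have

$$F_r(S)=\sum_{d=1}^{\ell-1}\lambda(S_{\le d},S_{>d})\,F_{r-1}(S_{>d}).$$

We claim that the average of $F_r(S)$ over all permutations of $S$ is at most $(n^{3/4}b_n)^r$. In the $d$th term, average first over the permutations of $S_{>d}$. This leaves $\lambda$ unchanged and, by induction, replaces $F_{r-1}$ by a number at most $(n^{3/4}b_n)^{r-1}$. The full average then replaces $\lambda$ by $\bar\lambda_d(S)$, and $\sum_d\bar\lambda_d(S)\le n^{3/4}b_n$ by (A.6). This proves the claim. Part (a) follows because $S$ is exchangeable.

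In (b), the product (A.7) has at most two factors, and each has one side of size at most $h$. By (A.6), the same successive averaging bounds each of them by $h^{3/4}b_n$. ∎

**Proof of Lemma 5.** We begin with a testing bound. Let $G$ be a measure of mass at most 1 on $\{g:P_g(B)\le P_f(B)-\Delta/2\}$, and let $D$ be an i.i.d. sample of size $d$ from $f$. Let $T$ be the event that the frequency of $B$ in $D$ exceeds $P_f(B)-\Delta/4$. By Hoeffding's inequality, both $P_f(T^c)$ and $\int P_g(T)\,G(dg)$ are at most $e^{-d\Delta^2/8}$. The Cauchy–Schwarz inequality on $T$ and on $T^c$ gives

$$E\Big\{\int\frac{g(D)}{f(D)}\,G(dg)\Big\}^{1/2}\le2e^{-\kappa d},\qquad\kappa=\Delta^2/16. \tag{A.8}$$

An interval with one piece has $\Gamma=1$ and $w=0$. So let $I$ have at least two pieces, and let $I_q=I\cap S_q$ be a longest one. There is a constant $0<c_0\le1/(k_0+1)$ such that some other piece $I_v$ has $f_v\ne f_q$ and $|I_v|\ge c_0w(I)$. To see this, consider the two cases of (A3).

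- If the densities are pairwise distinct, take the second longest piece.
- If $\liminf\ell_*/n>0$, take a piece adjacent to $I_q$ that is a whole segment. If there is none, then $I$ has at most two other pieces, all adjacent to $I_q$, and we take the longer.

Let $\Delta$ be the smallest nonzero total variation distance between the true laws. Put $B=\{f_v>f_q\}$ and $H=\{g:P_g(B)\le P_{f_v}(B)-\Delta/2\}$. Every $g\notin H$ satisfies $P_g(B^c)\le P_{f_q}(B^c)-\Delta/2$. With $I'=I\setminus I_q$, we have

$$\frac{m(I)}{m(I_q)f^0(I')}=G_1(I)+\frac{f_q(I_q)}{m(I_q)}\,G_2(I),$$

where

$$G_1(I)=\int_H\frac{g(I')}{f^0(I')}\,\Pi(dg\mid I_q),\qquad G_2(I)=\int_{H^c}\frac{g(I)}{f^0(I)}\,\Pi(dg).$$

For $G_1$, condition on $I_q$, integrate out $I'\setminus I_v$ by Jensen's inequality, and apply (A.8) to $I_v$. For $G_2$, integrate out $I'$ and apply (A.8) to $I_q$. This gives

$$E\,G_1^{1/2}\le2e^{-\kappa|I_v|},\qquad E\,G_2^{1/2}\le2e^{-\kappa|I_q|}.$$

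The sum of $G_1^{1/2}e^{\kappa|I_v|}+G_2^{1/2}e^{\kappa|I_q|}$ over such $I\in\mathcal I_n$ therefore has mean at most $4|\mathcal I_n|$. Hence, uniformly in these intervals,

$$G_1\le O_p(|\mathcal I_n|^2)e^{-2\kappa|I_v|},\qquad G_2\le O_p(|\mathcal I_n|^2)e^{-2\kappa|I_q|}.$$

Put $c=\kappa c_0$. Every piece $D$ of such an interval is an initial or a final part of a true segment. So (5.1) gives $f^0(D)/m(D)\le O_p(1)e^{c|D|}$, uniformly in these pieces. It follows that

$$\Gamma(I)\le O_p(|\mathcal I_n|^2)\big\{e^{cw(I)-2\kappa|I_v|}+e^{c|I|-2\kappa|I_q|}\big\}.$$

Since $|I_v|\ge c_0w(I)$ and $|I_q|\ge c_0|I|$, both terms in braces are at most $e^{-cw(I)}$. ∎

## Appendix B

**Proof of Theorem 3 (i).** For a finite measure $G$ on $\mathcal D$, let $[G]$ be the essential supremum of the density of $p_f$ under $G$. The total mass of $G$ is at most $[G]$.

Under $\mathcal RG$ the density of $p_f$ is constant, so $[\mathcal RG]\le[G]$. For each $t$, the map $(p,p')\mapsto(tp+(1-t)p',\,p-p')$ preserves Lebesgue measure. Hence

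$$[\mathcal MG]\le[G]^2\int_{-1}^1|y|^{-1/2}\,dy=4[G]^2 .$$

Put $L=[\Pi_0]\ge1$ and $\gamma=\varepsilon/(2L+16L^2)$, and define

$$G_0=\Pi_0,\qquad G_{j+1}=\Pi_0+\gamma(\mathcal RG_j+\mathcal MG_j).$$

Both operators are monotone, so the $G_j$ increase. If $[G_j]\le2L$, then $[G_{j+1}-\Pi_0]\le\varepsilon$, and hence $[G_{j+1}]\le2L$. By induction these bounds hold for all $j$.

By monotone convergence, the limit $G$ satisfies $G=\Pi_0+\gamma(\mathcal RG+\mathcal MG)$. It has $[G]\le2L$ and total mass $Z\in[1,1+\varepsilon]$. The probability $\Pi=G/Z$ then satisfies

$$\Pi=\Pi_0/Z+\gamma(\mathcal R\Pi+Z\,\mathcal M\Pi).$$

So $\Pi\ge(1-\varepsilon)\Pi_0$, and $\Pi$ is stable. The statement about supports follows from the first of these facts. ∎

## References

Barron, A., Rissanen, J. and Yu, B. (1998). The minimum description length principle in coding and modeling. *IEEE Trans. Inform. Theory* **44**, 2743-2760.

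Barry, D. and Hartigan, J. A. (1992). Product partition models for change point problems. *Ann. Statist.* **20**, 260-279.

Beraha, M., Guglielmi, A. and Quintana, F. A. (2021). The semi-hierarchical Dirichlet process and its application to clustering homogeneous distributions. *Bayesian Anal.* **16**, 1187-1219.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37**, 51-58.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23-27. CNRS, Paris.

Du, C., Kao, C.-L. M. and Kou, S. C. (2016). Stepwise signal extraction via marginal likelihood. *J. Amer. Statist. Assoc.* **111**, 314-330.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge University Press, Cambridge.

Guha, N. and Datta, J. (2021). On posterior consistency of Bayesian changepoint models. arXiv:2102.12938.

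Holmes, C. C., Caron, F., Griffin, J. E. and Stephens, D. A. (2015). Two-sample Bayesian nonparametric hypothesis testing. *Bayesian Anal.* **10**, 297-320.

Lee, C.-B. (1998). Bayesian estimation of the number of change points. *Statist. Sinica* **8**, 923-939.

Lian, H. (2010). Posterior convergence and model estimation in Bayesian change-point problems. *Electron. J. Statist.* **4**, 239-253.

Miller, J. W. (2023). Consistency of mixture models with a prior on the number of components. *Dependence Modeling* **11**. arXiv:2205.03384.

Nobile, A. (1994). *Bayesian Analysis of Finite Mixture Distributions.* Ph.D. thesis, Carnegie Mellon University.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 131-148.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10-26.

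Zou, C., Yin, G., Feng, L. and Wang, Z. (2014). Nonparametric maximum likelihood approach to multiple change-point problems. *Ann. Statist.* **42**, 970-1002.
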